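# On the Smallest Singular Value of Non-Centered Designs: General Noise and Limited Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X\in\mathbb R^{N\times d}$ have rows $x_i=\mu_i+w_i$, where the $w_i$ are independent isotropic noise vectors and the means $\mu_i$ may be arbitrarily large. How large a value of $\sigma_{\min}(X)$ does the noise guarantee? For Gaussian noise, Tu showed that the answer is of order $\sqrt N$ if the means are fixed and $N\gg d$, and is zero if $d\ge2$ and the means are revised after every row.

We prove two sharp results. First, for fixed means and independent noise entries with $p>2$ bounded moments, possibly discrete, $\sigma_{\min}(X)\ge(1-\varepsilon)(\sqrt N-\sqrt d)$ with probability at least $1-2e^{-c(N-d)}$. This holds for all means and all $N\ge d$. Second, for Gaussian noise and means that are revised between batches of rows, we determine the worst-case $\sigma_{\min}(X)$ up to universal constants, for every sequence of batch sizes. For a fixed number $T$ of batches with $d$ rows each, it is of order $d^{-1/(2^{T+1}-2)}$.

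## 1 Introduction

We study the matrix $X\in\mathbb R^{N\times d}$ with rows

$$x_i=\mu_i+w_i,\qquad i=1,\dots,N, \tag{1.1}$$

where the $w_i$ are independent, centered and isotropic. Our goal is to bound $\sigma_{\min}(X)=\min_{\|v\|=1}\|Xv\|$ from below with no assumption on the size of the $\mu_i$.

For $\mu_i\equiv0$ and independent entries, the benchmark is $\sqrt N-\sqrt d$. Bai and Yin [1] and Tikhomirov [17] proved that it is asymptotically exact when $d/N$ converges to a limit in $(0,1)$. Feldheim and Sodin [5] allow $N-d$ to be a smaller power of $N$ for symmetric subgaussian entries. Rudelson and Vershynin [10] reach every aspect ratio, at the cost of an unspecified constant factor. See [4] for entries with $p>2$ moments.

Large means arise in system identification and sequential learning, where the available bounds deteriorate as the means grow [8, 12]. Tu [20] asked whether this deterioration is unavoidable, and treated two extremes for Gaussian noise. If the means are fixed and $N\ge2d$, then $\mathbb E\sigma_{\min}(X)\ge\sqrt{N-d}-\sqrt d-1$. If each mean may depend on all earlier rows, a uniform bound exists only for $d=1$. This leaves open the role of Gaussianity and everything between the two extremes.

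For fixed means, uniform bounds are known for square matrices with Gaussian noise [6, 11] or sufficiently regular continuous noise [19]. For discrete noise, the square results of [7, 15] restrict the means. Tikhomirov [18] allows all means and needs no moments, but requires $N\ge(1+\delta)d$ and loses a constant factor. The universality theorem of Brailovskaya and van Handel [3] also allows all means. For bounded entries its error is about $N^{1/3}$, which exceeds $\sqrt N-\sqrt d$ once $N-d\ll N^{5/6}$. In Section 2 we show that the Bai–Yin lower bound holds uniformly over all means as soon as $N-d\to\infty$, however slowly. For random signs, this condition is necessary.

In Section 3 the noise is Gaussian, and the means are chosen one batch at a time with full knowledge of the past. We find the order of the worst case for every batch schedule. It is positive exactly when some batch has at least $d$ rows, and it depends on the order of the batches.

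## 2 Fixed Means and General Noise

Fix $p>2$ and $B\ge1$. Call a random vector or matrix *admissible* if its entries are independent, with mean zero, variance one, and $p$-th absolute moment at most $B$. In this section, the constants $c,C>0$ depend only on $p$, $B$ and the accuracy parameter $\varepsilon$ or $\delta$.

**Theorem 2.1.** *Let $\varepsilon\in(0,1)$ and $N\ge d$. For every fixed $M\in\mathbb R^{N\times d}$ and every admissible $W\in\mathbb R^{N\times d}$,*

$$\mathbb P\left\{\sigma_{\min}(M+W)\le(1-\varepsilon)(\sqrt N-\sqrt d)\right\}\le 2e^{-c(N-d)}.$$

The leading constant is optimal, by the case $M=0$. The order of the exponent is also optimal, by a variant of an example of Rudelson and of Tao and Vu (see [7, Example 1.1]). Let $W$ have random signs. Put $LI_{d-1}$ in the upper left corner of $M$, put $-1$ in the last $N-d+1$ entries of its last column, and put zeros elsewhere. With probability $2^{-(N-d+1)}$ these entries of $M+W$ vanish. On that event, $\sigma_{\min}(M+W)\to0$ as $L\to\infty$.

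Standard net arguments do not prove Theorem 2.1, because they need a bound on $\|M\|$. We instead split the columns into blocks of size proportional to $N-d$, and project each block away from the other columns. Such projections appear in [10, 14]. For large blocks, the resulting inequality loses almost nothing. When $N-d\ll\log d$, however, a union bound over the blocks fails. The main new step, Proposition 2.7, replaces it.

### 2.1 A bound for one block

**Proposition 2.2.** *Let $\delta\in(0,1)$ and $m\le n$. Fix $M\in\mathbb R^{n\times m}$ and $U\in\mathbb R^{n\times N}$ with $UU^{\mathsf T}=I_n$. If $W\in\mathbb R^{N\times m}$ is admissible, then*

$$\mathbb P\{\sigma_{\min}(M+UW)\le\sqrt n-\sqrt m-\delta\sqrt n\}\le2e^{-cn}.$$

We use three known results.

**Theorem 2.3** (Gordon; see [16] and [20, Theorem 2.2]). *Let $G\in\mathbb R^{n\times m}$, $g\in\mathbb R^n$, $h\in\mathbb R^m$ and $\gamma\in\mathbb R$ be independent and standard Gaussian. Then $\sigma_{\min}(M+G)+\gamma$ stochastically dominates*

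$$\min_{\|x\|=1}\max_{\|y\|=1}\ \big(g^{\mathsf T}y+h^{\mathsf T}x+y^{\mathsf T}Mx\big).$$

**Theorem 2.4** (Spectrum universality [3, Section 2.2.1]). *Let $H=Z_0+\sum_iZ_i$ be a sum of symmetric $q\times q$ matrices, $q\ge2$. Suppose $Z_0$ is fixed and the $Z_i$ are independent and centered, with $\|Z_i\|\le R$. Let $H'$ be Gaussian with the same mean and covariance. The expected Hausdorff distance between the spectra of $H$ and $H'$ is at most a universal constant times*

$$\varsigma_*(\log q)^{1/2}+R^{1/3}\varsigma^{2/3}(\log q)^{2/3}+R\log q,$$

*where $\varsigma^2=\|\mathbb E(H-Z_0)^2\|$ and $\varsigma_*^2=\sup_{\|x\|=\|y\|=1}\mathbb E|\langle x,(H-Z_0)y\rangle|^2$.*

**Theorem 2.5** ([2, Theorem 6.7]). *Let $f$ be a bounded function of independent variables. Let $\Delta_i$ be the largest decrease of $f$ obtainable by changing the $i$-th variable. If $\sum_i\Delta_i^2\le\nu$ everywhere, then $\mathbb P\{f>\mathbb Ef+t\}\le e^{-t^2/(2\nu)}$ for $t>0$.*

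*Proof of Proposition 2.2.* Put $s=\sqrt n-\sqrt m$. We may assume $n-m\ge\delta n$, since otherwise the threshold is negative. By decreasing $c$, we may also assume that $n$ is large. All asymptotic statements below are uniform in $m,N,M,U$.

*Gaussian entries.* This case is also accessible by eigenvalue comparison in the style of [13]. We give a direct proof by refining the choice of $y$ in [20]. By rotation invariance, take $M$ diagonal with entries $\tau_1,\dots,\tau_m\ge0$. By continuity there is $\omega\in[n-m,n]$ such that

$$\omega=n-m+r,\qquad r=\sum_{i\le m}\theta_i,\qquad \theta_i=\frac{\omega}{\omega+\tau_i^2}.$$

Set $z_i=\theta_ig_i-\sqrt{\theta_i(1-\theta_i)}\,h_i$ for $i\le m$, and $z_i=g_i$ for $i>m$. Then $M^{\mathsf T}z=\sqrt\omega\,\zeta$, where $\zeta_i=\sqrt{\theta_i(1-\theta_i)}\,g_i-(1-\theta_i)h_i$.

The quantities $\|z\|^2$, $g^{\mathsf T}z$, $\|h+\zeta\|^2$ and $\|\zeta\|^2$ have means $\omega,\omega,r$ and $m-r$. Each has variance $O(n)$. Taking $y=z/\|z\|$, we find that with probability $1-o(1)$ the min-max in Theorem 2.3 is at least

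$$g^{\mathsf T}y-\|h+M^{\mathsf T}y\|\ge\sqrt\omega-\sqrt r-o(\sqrt n)\ge s-o(\sqrt n).$$

The last step uses $r\le m$. Hence $\sigma_{\min}(M+G)\ge s-o(\sqrt n)$ with probability $1-o(1)$.

*Bounded entries.* Let $\Xi\in\mathbb R^{N\times m}$ have independent centered entries, bounded by a fixed $R$ and of variance at most one. Theorem 2.4 applies to symmetric block matrices whose random part has off-diagonal block $U\Xi$, with $\varsigma^2\le n$ and $\varsigma_*\le1$. Its error is $o(\sqrt n)$. We claim that, with $c$ depending also on $R$,

$$\mathbb P\{\sigma_{\min}(M+U\Xi)\le s-\delta\sqrt n/2\}\le e^{-cn}\quad\text{if all variances equal }1, \tag{2.1}$$

$$\mathbb P\{\|U\Xi\|\ge\delta\sqrt n/2\}\le e^{-cn}\quad\text{if all variances are at most }(\delta/6)^2. \tag{2.2}$$

For (2.1), put $A=M+U\Xi$ and

$$H=\begin{pmatrix}\sqrt n\,I_n&A\\A^{\mathsf T}&-\sqrt n\,I_m\end{pmatrix}.$$

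The negative eigenvalues of $H$ are $-\sqrt{n+\sigma_i(A)^2}$ for $i\le m$, and the others are at least $\sqrt n$. Theorem 2.4 and the Gaussian case therefore show that $Z=\min\{\sigma_{\min}(A)^2,n\}$ satisfies $\mathbb EZ\ge s^2-o(n)$.

If $Z=n$, then $Z$ cannot increase. Otherwise, let $v$ be a unit vector minimizing $\|Av\|$. Changing $\Xi_{ij}$ increases $Z$ by at most

$$4R|v_j||(U^{\mathsf T}Av)_i|+4R^2v_j^2\|Ue_i\|^2.$$

The squares of these numbers sum to at most $32(R^2+R^4)n$. Theorem 2.5, applied to $-Z$, gives (2.1).

For (2.2), Jensen's inequality bounds the expected norm of the Gaussian model by $(\delta/6)\mathbb E\|G\|\le\delta\sqrt n/3$. Thus $\mathbb E\|U\Xi\|\le\delta\sqrt n/3+o(\sqrt n)$. If $y,v$ are top singular vectors of $U\Xi$, changing $\Xi_{ij}$ decreases the norm by at most $2R|(U^{\mathsf T}y)_i||v_j|$. Apply Theorem 2.5 with $\nu=4R^2$.

*General entries.* We move the large entries into the mean. For a level $\tau$, realize each entry as $w=(1-\beta)Y+\beta Y'$ with $\beta,Y,Y'$ independent. Here $\beta$ is distributed as $\mathbf 1\{|w|>\tau\}$, while $Y$ and $Y'$ have the laws of $w$ given $|w|\le\tau$ and given $|w|>\tau$. Write $Y=\alpha+\eta\xi$, where $\xi$ has mean zero and variance one and $\eta>0$. Then

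$$w=\big[(1-\beta)\alpha+\beta Y'\big]+\xi+\big((1-\beta)\eta-1\big)\xi.$$

As $\tau\to\infty$, we have $\eta\to1$ and $\mathbb E\beta\to0$, uniformly over admissible laws. Fix $\tau$ so that $\eta\in[1/2,2]$ and the last term has variance at most $(\delta/6)^2$. The last two terms are centered and bounded by $4\tau$.

The bracket is independent of $\xi$. We may therefore condition on the brackets, absorb them into $M$, and apply (2.1) to the matrix of $\xi$'s. Applying (2.2) to the last term and taking a union bound finishes the proof. ∎

### 2.2 Large coordinates of the minimizer

**Lemma 2.6.** *Let $y=\mu+w$ with $\mu$ fixed and $w$ admissible. Let $0\preceq K\preceq I$ and $q=(p+2)/4>1$. Then*

$$\mathbb P\{y^{\mathsf T}Ky\le2\}\le Ce^{-c\operatorname{tr}K}\,(1+\mathbb E\,y^{\mathsf T}Ky)^{-q}.$$

*Proof.* Put $A=K^{1/2}$ and call the probability $P$. By Taylor's theorem, the characteristic function of each entry of $w$ has modulus at most $e^{-t^2/4}$ for $|t|\le t_0(p,B)$. So its modulus is everywhere at most $e^{-\psi(t)^2/4}$, where $\psi(t)=\min\{|t|,(t_0-|t|)_+\}$. For an independent standard Gaussian vector $g$,

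$$P\le e\,\mathbb Ee^{-\|Ay\|^2/2}=e\,\mathbb Ee^{\mathrm i\langle Ag,y\rangle}\le e\,\mathbb Ee^{-f(g)^2/4},\qquad f(g)=\Big(\sum_i\psi((Ag)_i)^2\Big)^{1/2}.$$

The function $f$ is 1-Lipschitz. Since $(Ag)_i\sim\mathcal N(0,K_{ii})$ and $K_{ii}\le1$, we have $\mathbb Ef^2\ge c\operatorname{tr}K$. Gaussian concentration gives $P\le Ce^{-c\operatorname{tr}K}$.

If $\|A\mu\|\ge3$, put $u=A\mu/\|A\mu\|$. The event then forces $|\langle Au,w\rangle|\ge\|A\mu\|/2$. The Marcinkiewicz–Zygmund inequality gives $\mathbb E|\langle Au,w\rangle|^p\le C$. Thus in all cases $P\le C(1+\mu^{\mathsf T}K\mu)^{-p/2}$.

Take the geometric mean of these two bounds, with weight $2q/p<1$ on the second. To conclude, use $1+\mathbb Ey^{\mathsf T}Ky\le(1+\operatorname{tr}K)(1+\mu^{\mathsf T}K\mu)$ and absorb $(1+\operatorname{tr}K)^q$ into the exponential. ∎

**Proposition 2.7.** *Let $X=M+W$ be as in Theorem 2.1. Put $k=N-d$ and $\sigma=\sigma_{\min}(X)$, and let $v$ be a unit vector with $\|Xv\|=\sigma$. Then*

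$$\mathbb E\sum_{j=1}^dv_j^2\,\mathbf 1\{|v_j|\ge\sigma\}\le Ce^{-ck}.$$

The point is that no factor of $d$ appears on the right.

*Proof.* Let $y_j$ be the $j$-th column of $X$, and let $X_{-j}$ consist of the other columns. For $a>0$, define

$$K_j(a)=a(X_{-j}X_{-j}^{\mathsf T}+aI)^{-1},\qquad \kappa_j(a)=\operatorname{tr}K_j(a),$$

$$D_j(a)=\min_{z:\,z_j=1}\big(\|Xz\|^2+a\|z\|^2\big),\qquad \bar D_j(a)=\mathbb E[D_j(a)\mid X_{-j}].$$

The Schur complement formula gives

$$D_j(a)=a+y_j^{\mathsf T}K_j(a)y_j=\frac1{[(X^{\mathsf T}X+aI)^{-1}]_{jj}}.$$

In particular, $\bar D_j(a)\ge\kappa_j(a)\ge k+1$. The functions $\kappa_j(a)$, $\bar D_j(a)$ and $a/D_j(a)$ are continuous and nondecreasing. For every $j$,

$$\sum_{i=1}^d\frac a{D_i(a)}=\operatorname{tr}\,a(X^{\mathsf T}X+aI)^{-1}\le\operatorname{tr}\,a(XX^{\mathsf T}+aI)^{-1}\le\kappa_j(a). \tag{2.3}$$

Fix $u,t>0$, and let $a_j(u,t)$ be the length of the interval

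$$\{a\in(0,1]:\ \kappa_j(a)\le u,\ \bar D_j(a)\le t\}.$$

We claim that

$$\mathbb E\sum_ja_j(u,t)\le ut. \tag{2.4}$$

Indeed, $a_j=a_j(u,t)$ depends only on $X_{-j}$. When $a_j>0$, Jensen's inequality gives

$$\frac{a_j}t\le\frac{a_j}{\bar D_j(a_j)}\le\mathbb E\Big[\frac{a_j}{D_j(a_j)}\,\Big|\,X_{-j}\Big].$$

Let $a_\ell$ be the largest of the $a_j$. If it is positive, monotonicity and (2.3) give the deterministic bound

$$\sum_{j:\,a_j>0}\frac{a_j}{D_j(a_j)}\le\sum_j\frac{a_\ell}{D_j(a_\ell)}\le\kappa_\ell(a_\ell)\le u.$$

Taking expectations proves (2.4).

Now suppose $v_j\ne0$ and $|v_j|\ge\sigma$. The choice $z=v/v_j$ shows that $D_j(a)\le(\sigma^2+a)/v_j^2\le2$ for all $a\le v_j^2$. Therefore

$$v_j^2\,\mathbf 1\{|v_j|\ge\sigma\}\le\int_0^1\mathbf 1\{D_j(a)\le2\}\,da.$$

Apply Lemma 2.6 conditionally on $X_{-j}$. Then write $e^{-c\kappa}=\int_\kappa^\infty ce^{-cu}du$ and $\bar D^{-q}=\int_{\bar D}^\infty qt^{-q-1}dt$. The expectation in the proposition is at most

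$$C\,\mathbb E\sum_j\int_0^1e^{-c\kappa_j(a)}\bar D_j(a)^{-q}\,da
\le C\int_k^\infty\!\!\int_1^\infty e^{-cu}\,t^{-q-1}\,\mathbb E\sum_ja_j(u,t)\,dt\,du.$$

By (2.4) and $q>1$, this is at most $Ce^{-ck}$ after adjusting the constants. ∎

### 2.3 Proof of Theorem 2.1

Keep the notation of Proposition 2.7. Assume $k\ge1$, and put $L=\lceil4/\varepsilon\rceil$. If $n=m+k$ and $m\le2Lk$, then $\sqrt n-\sqrt m\ge\sqrt n/(4L+2)$. For such dimensions, Proposition 2.2 with $\delta=\varepsilon/(32L+16)$ gives the lower bound

$$(1-\varepsilon/8)(\sqrt{m+k}-\sqrt m) \tag{2.5}$$

with probability at least $1-2e^{-ck}$. If $d\le2Lk$, we take $U=I$ and are done.

Otherwise, partition the columns into blocks $J$ with $Lk\le|J|\le2Lk$. For each block, choose a matrix $U_J$ with $|J|+k$ orthonormal rows that are orthogonal to all columns outside $J$. Make this choice as a function of those columns. Then

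$$\sigma\ge\|U_JXv\|\ge\sigma_{\min}(U_JX_J)\,\|v_J\|. \tag{2.6}$$

Call $J$ *good* if $\sigma_{\min}(U_JX_J)^2\ge(1-\varepsilon/2)k^2/(4|J|)$, and *bad* otherwise. For $m\ge Lk$,

$$(\sqrt{m+k}-\sqrt m)^2\ge\frac{k^2}{4(m+k)}\ge(1-\varepsilon/4)\frac{k^2}{4m}.$$

So (2.5), applied conditionally on the other columns, shows that each block is bad with probability at most $2e^{-ck}$.

Let $\mathcal E$ be the event in the theorem. On $\mathcal E$ we have $\sigma^2\le(1-\varepsilon)k^2/(4d)$. By (2.6), every good block then satisfies $\|v_J\|^2\le(1-\varepsilon/2)|J|/d$. The bad blocks must carry at least $\varepsilon/2$ of $\|v\|^2$. Splitting their coordinates according to whether $|v_j|\ge\sigma$ gives

$$\frac\varepsilon2\,\mathbf 1_{\mathcal E}\le\sum_jv_j^2\,\mathbf 1\{|v_j|\ge\sigma\}+\frac{k^2}{4d}\sum_{J\text{ bad}}|J|.$$

By Proposition 2.7, $\mathbb P(\mathcal E)\le C(1+k^2)e^{-ck}$. Since also $\mathbb P(\mathcal E)\le1$, decreasing $c$ gives the stated bound. ∎

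## 3 Means Chosen in Batches

Split the rows of (1.1) into consecutive batches of fixed sizes $b_1,\dots,b_T$. Batch $t$ is

$$A_t=M_t+G_t\in\mathbb R^{b_t\times d},$$

where the $G_t$ are independent standard Gaussian matrices. A *strategy* chooses each $M_t$ as a measurable function of $G_1,\dots,G_{t-1}$. In this section all constants $c,C$ are universal. In particular, they do not depend on $T$.

Put $k_t=(b_t-d+1)_+$, and call batch $t$ *long* if $k_t\ge1$. For $a>0$, define

$$n_1(a)=d,\qquad n_{s+1}(a)=\min\Big\{n_s(a),\ \max\big\{d-b_s,\ \sqrt{a\,n_s(a)}\big\}\Big\}. \tag{3.1}$$

Roughly, $n_s(a)$ counts the eigenvalues of the Gram matrix that a strategy can keep below $a$ until batch $s$ arrives. It is continuous and nondecreasing in $a$. For a long batch, let $\lambda_t$ be the unique positive solution of

$$\lambda_t\,\big(n_t(\lambda_t)+k_t\big)=k_t^2. \tag{3.2}$$

Set $\lambda_t=0$ for the other batches, and let $V=\sum_t\lambda_t$.

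**Theorem 3.1.** *For every strategy and every $\varepsilon>0$,*

$$\mathbb P\{\sigma_{\min}(X)^2<\varepsilon V\}\le C\varepsilon^{1/4}.$$

**Theorem 3.2.** *For every $\eta>0$, some strategy satisfies $\mathbb E\,\sigma_{\min}(X)^2\le CV+\eta$.*

Together they give $\inf\mathbb E\,\sigma_{\min}(X)^2\asymp V$ for every schedule, where the infimum is over strategies. When all batches are long, this reads

$$\inf\mathbb E\,\sigma_{\min}(X)^2\ \asymp\ \sum_{t=1}^T(b_t-d+1)\left(\frac{b_t-d+1}{b_t}\right)^{1/(2^t-1)}. \tag{3.3}$$

To check (3.3), first suppose $k_t\ge d$. Then $\lambda_t\in[k_t/2,k_t]$ and $k_t/b_t\ge1/2$. If $k_t<d$, use $n_t(a)=a(d/a)^{2^{1-t}}$ for $a\le d$. The equation $an_t(a)=k_t^2$ has the solution $a_*=k_t(k_t/d)^{1/(2^t-1)}\le k_t$. Then (3.2) gives $\lambda_t\in[a_*/2,a_*]$, and $d\le b_t\le2d$.

The three regimes of [20] are extreme cases. One long batch gives $V\asymp(\sqrt N-\sqrt{d-1})^2$. Batches of size one give $V=0$ when $d\ge2$, and $V\asymp N$ when $d=1$. The intermediate cases show new behavior.

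- With $T=1,2,3,\dots$ batches of $d$ rows, the worst-case $\sigma_{\min}(X)$ is of order $d^{-1/2},d^{-1/6},d^{-1/14},\dots$. It reaches order one after about $\log_2\log_2d$ batches. With fixed means, two batches already give order $\sqrt d$.
- Once $2^t\ge\log b_t$, the $t$-th term of (3.3) is of order $b_t-d+1$. Up to constants, each further revision of the means cancels $d-1$ rows.
- The order of the batches matters. The schedule $(d,d-1)$ has $V\asymp d^{-1}$, while $(d-1,d)$ has $V\asymp d^{-1/3}$.

Similar exponents arise from a square-root recursion in batched bandit problems [9].

### 3.1 Proof of Theorem 3.1

The key fact is that a long batch reduces the trace of the inverse Gram matrix to about its square root, whatever the mean. Both lemmas below use a Gaussian test vector, an idea of Sankar, Spielman and Teng [11]. We adapt its covariance to the past. In both lemmas, $A=M+G\in\mathbb R^{b\times d}$ with $M$ fixed, and $S\succeq aI$ is a fixed $d\times d$ matrix with $a>0$.

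**Lemma 3.3.** *The matrix $R=(S+A^{\mathsf T}A)^{-1}$ satisfies*

$$\mathbb E\sqrt{\operatorname{tr}R}\le C(\operatorname{tr}S^{-1})^{1/4}+\sqrt{2(d-b)_+/a}.$$

*Proof.* Stack $A$ on top of $S^{1/2}$ to form $\tilde A$. Let $P$ project onto the orthogonal complement of its range. The upper left $b\times b$ block of $P$ is $I-ARA^{\mathsf T}\succ0$, with trace

$$\kappa=b-d+\operatorname{tr}(RS).$$

Fix a unit vector $u$, and let $P_u\succeq P$ project onto the orthogonal complement of $\tilde A(u^\perp)$. Then $1/(u^{\mathsf T}Ru)=\|P_u\tilde Au\|^2$. The projection $P_u$ is independent of $Gu$. Given $P_u$, the vector $P_u\tilde Au$ is therefore Gaussian, and its covariance has trace $\kappa_u\ge\kappa$.

Any such Gaussian vector $Z$ satisfies $\mathbb E\|Z\|^{-1/2}\le C\kappa_u^{-1/4}$. Indeed, Anderson's inequality reduces this to the centered case. There $\|Z\|^2/\kappa_u$ is a convex combination of $\chi_1^2$ variables, and we apply Jensen's inequality to $x^{-1/4}$. By homogeneity,

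$$\mathbb E(\kappa\,u^{\mathsf T}Ru)^{1/4}\le C\|u\|^{1/2}\qquad\text{for every }u\in\mathbb R^d.$$

Now draw $u\sim\mathcal N(0,S^{-1})$ independently. The right side has mean at most $C(\operatorname{tr}S^{-1})^{1/4}$. Given $A$, the ratio $u^{\mathsf T}Ru/\operatorname{tr}(RS^{-1})$ is a convex combination of $\chi_1^2$ variables. Concavity of $x^{1/4}$ thus yields

$$\mathbb E\big(\kappa\operatorname{tr}(RS^{-1})\big)^{1/4}\le C(\operatorname{tr}S^{-1})^{1/4}. \tag{3.4}$$

If $\kappa\ge d-b$, then $\operatorname{tr}(RS)\le2\kappa$, and Cauchy–Schwarz gives

$$(\operatorname{tr}R)^2\le\operatorname{tr}(RS)\operatorname{tr}(RS^{-1})\le2\kappa\operatorname{tr}(RS^{-1}).$$

Otherwise, $a\operatorname{tr}R\le\operatorname{tr}(RS)\le2(d-b)$. Combine the two cases with (3.4). ∎

**Lemma 3.4.** *Suppose $k=b-d+1\ge1$, and put $Q=\min_{\|v\|=1}\|Av\|^2\,v^{\mathsf T}Sv$. For every $x>0$,*

$$\mathbb P\{Q\le x\}\le C\left(\frac{x\,(\operatorname{tr}S^{-1}+k/a)}{k^2}\right)^{1/4}.$$

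*Proof.* For a fixed unit vector $u$, the reciprocal of $u^{\mathsf T}(A^{\mathsf T}A)^{-1}u$ is the squared distance from $Au$ to $A(u^\perp)$. It stochastically dominates $\chi_k^2$. Put $q=k/4$. Stirling's formula gives $\mathbb E(\chi_k^2)^{-q}\le(C/k)^q$ and $\mathbb E(\chi_1^2)^q\ge(ck)^q$. For an independent $u\sim\mathcal N(0,S^{-1})$, Gaussian concentration then yields

$$\mathbb E\big(u^{\mathsf T}(A^{\mathsf T}A)^{-1}u\big)^q\le(C/k)^q\,\mathbb E\|u\|^{2q}\le\left(\frac{C(\operatorname{tr}S^{-1}+k/a)}k\right)^q.$$

Let $v$ attain $Q$. By Cauchy–Schwarz, $u^{\mathsf T}(A^{\mathsf T}A)^{-1}u\ge\langle u,v\rangle^2/\|Av\|^2$. Given $A$, the variance of $\langle u,v\rangle$ is $v^{\mathsf T}S^{-1}v\ge1/(v^{\mathsf T}Sv)$. So the left side above is at least $(ck)^q\,\mathbb EQ^{-q}$.

Markov's inequality bounds $\mathbb P\{Q\le x\}$ by $(Cx(\operatorname{tr}S^{-1}+k/a)/k^2)^q$. Since a probability is at most one, we may replace $q$ by $1/4$. ∎

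We now prove the theorem. Assume $\varepsilon\le1$ and fix a long batch $t$. Write $\lambda=\lambda_t$, $n_s=n_s(\lambda)$ and $a=\varepsilon\lambda$. Define discounted Gram matrices by $H_0=0$ and

$$H_s=\begin{cases}\tfrac12H_{s-1}+A_s^{\mathsf T}A_s&\text{if }d-b_s<n_s,\\ H_{s-1}&\text{otherwise.}\end{cases}$$

Every long batch falls under the first case. Put $h_s=\operatorname{tr}(H_s+aI)^{-1}$. We claim that, for a universal $C_0$,

$$\mathbb E\sqrt{h_s}\le C_0\sqrt{n_{s+1}/a}\qquad(0\le s<t). \tag{3.5}$$

If $\lambda>d$, then $n_s=d$ for all $s$, and (3.5) is trivial. Otherwise $n_s\ge\lambda$ for all $s$, and we use induction. The base case is $h_0=d/a$. In the second case of the definition, both $h_s$ and $n_{s+1}$ keep their previous values.

In the first case, $n_{s+1}=\max\{d-b_s,\sqrt{\lambda n_s}\}$. Apply Lemma 3.3 conditionally on the past, with $S=\frac12H_{s-1}+aI$. Since $\operatorname{tr}S^{-1}\le2h_{s-1}$, Jensen's inequality and the induction hypothesis give

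$$\mathbb E\sqrt{h_s}\le C\sqrt{C_0}\,(n_s/a)^{1/4}+\sqrt{2n_{s+1}/a}\le(C\sqrt{C_0}+\sqrt2)\sqrt{n_{s+1}/a}.$$

Here we used $\sqrt{an_s}\le n_{s+1}$. For $C_0$ large enough, the last constant is at most $C_0$. This proves (3.5).

Write $H^{(t)}=H_t$. If $\lambda_{\min}(H^{(t)})\le a$, some unit vector $v$ has $\|A_tv\|^2\le a$ and $v^{\mathsf T}(H_{t-1}+aI)v\le3a$. Apply Lemma 3.4 conditionally, with $S=H_{t-1}+aI$ and $x=3a^2$. By (3.5) and (3.2),

$$\mathbb P\{\lambda_{\min}(H^{(t)})\le\varepsilon\lambda_t\}\le C\left(\frac{a(n_t+k_t)}{k_t^2}\right)^{1/4}=C\varepsilon^{1/4}. \tag{3.6}$$

Finally, let $t$ range over the long batches. The coefficient of $A_s^{\mathsf T}A_s$ in $H^{(t)}$ is at most $2^{-j}$, where $j$ counts the long batches in $(s,t]$. Hence

$$\sum_{t\text{ long}}H^{(t)}\preceq2X^{\mathsf T}X.$$

By Markov's inequality, with probability at least $1-2C\varepsilon^{1/4}$ the batches for which the event in (3.6) occurs contribute at most $V/2$ to $V$. In that case $\sigma_{\min}(X)^2\ge\varepsilon V/4$. Rescaling $\varepsilon$ completes the proof. ∎

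### 3.2 Proof of Theorem 3.2

The strategy maintains a shrinking subspace on which the Gram matrix is small. It puts a huge mean on the orthogonal complement, so that a tiny tilt of the subspace cancels much of the new noise. We need one more known estimate.

**Theorem 3.5** (Gaussian case of Wei [21]). *For $x>1$, the $\ell$-th smallest singular value of an $n\times n$ standard Gaussian matrix exceeds $Cx\ell/\sqrt n$ with probability at most $e^{-cx\ell}$. In particular, its second moment is at most $C\ell^2/n$.*

Let $F_m(S)$ denote the average of the $m$ smallest eigenvalues of $S$.

**Lemma 3.6.** *Let $S\succeq0$, $\eta>0$ and $1\le m\le m'\le d$. Put $k=(b-d+1)_+$. There is $M\in\mathbb R^{b\times d}$, depending measurably on $S$, such that $A=M+G$ satisfies*

$$\mathbb EF_m(S+A^{\mathsf T}A)\le F_{m'}(S)+C\left(\frac{k^2}{k+m'}+\frac{(m-1)^2}{m'}\,\mathbf 1\{m>d-b\}\right)+\eta.$$

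*Proof.* Work in an eigenbasis of $S$, with the eigenvalues in increasing order. Put $r=\min\{b,d-m'\}$. Let $M$ have $LI_r$ in its lower right corner and zeros elsewhere. Split the first $m'$ columns of $G$ into their first $b-r$ rows $G'$ and their last $r$ rows $G''$.

Let the columns of $E\in\mathbb R^{m'\times m}$ be orthonormal eigenvectors for the $m$ smallest eigenvalues of $G'^{\mathsf T}G'$, chosen uniformly at random within eigenspaces. By rotation invariance, $\mathbb E[EE^{\mathsf T}]=(m/m')I$.

Extend $E$ to $\tilde E\in\mathbb R^{d\times m}$ by putting $-G''E/L$ in the last $r$ rows and zeros in any remaining rows. Then $\tilde E^{\mathsf T}\tilde E\succeq I$, and

$$A\tilde E=\begin{pmatrix}G'E\\0\end{pmatrix}-\frac1L\,G'''G''E,$$

where $G'''$ consists of the last $r$ columns of $G$. Ky Fan's principle gives $mF_m(S+A^{\mathsf T}A)\le\operatorname{tr}\tilde E^{\mathsf T}(S+A^{\mathsf T}A)\tilde E$. Hence, for $L\ge1$,

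$$\mathbb EF_m(S+A^{\mathsf T}A)\le F_{m'}(S)+\mathbb E\|G'E\|^2+C_{b,d}(1+\|S\|)/L.$$

Choose $L$ so that the last term is at most $\eta$.

If $m\le d-b$, the kernel of $G'$ has dimension at least $m$, so $G'E=0$. Otherwise put $e=(b-d)_+$, and embed $G'$ in a square Gaussian matrix of order $e+m'$. By interlacing, $\|G'E\|$ is at most the $(e+m)$-th smallest singular value of that matrix. Theorem 3.5 gives

$$\mathbb E\|G'E\|^2\le C\,\frac{(e+m)^2}{e+m'}.$$

If $b\ge d$, then $e=k-1$. If $b<d$, then $e=0$ and $m\ge2$. The claimed bound follows in both cases. ∎

Take integers $d\ge m_1\ge\dots\ge m_{T+1}=1$. At batch $s$, apply Lemma 3.6 to the current Gram matrix, with $m'=m_s$, $m=m_{s+1}$ and error $\eta/T$. The inequalities telescope to

$$\mathbb E\,\sigma_{\min}(X)^2\le C\sum_{s=1}^T\frac{k_s^2}{k_s+m_s}+C\sum_{s:\,m_{s+1}>d-b_s}\frac{(m_{s+1}-1)^2}{m_s}+\eta. \tag{3.7}$$

It remains to choose the $m_s$.

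Call a long batch $t$ *cheap* if $\lambda_t\le k_t/4$. Fix such a batch and write $n_s=n_s(\lambda_t)$. By (3.2), $n_s\ge n_t\ge3k_t\ge12\lambda_t$ for $s\le t$. Call $s<t$ a *root step* for $t$ if $n_{s+1}=\sqrt{\lambda_tn_s}$. At a root step, $n_{s+1}\le n_s/2$. At any other step, (3.1) gives $n_{s+1}\le d-b_s$.

Let $j_s$ count the root steps in $[s,t)$, and set

$$y_s^{(t)}=2^{-j_s}n_s\qquad(1\le s\le t).$$

This sequence is nonincreasing, is at most $d$, and ends at $y_t^{(t)}=n_t$. Moreover,

$$\sum_{s\text{ root step for }t}\frac{(y_{s+1}^{(t)})^2}{y_s^{(t)}}=\sum_{s\text{ root step for }t}2^{2-j_s}\lambda_t\le4\lambda_t. \tag{3.8}$$

Let $m_s$ be the largest value of $\lceil y_s^{(t)}\rceil$ over cheap $t\ge s$, or $1$ if there is no such $t$. Then $d\ge m_1\ge\dots\ge m_{T+1}=1$.

Consider the first sum in (3.7). If $s$ is cheap, then $m_s\ge n_s(\lambda_s)$, so its term is at most $\lambda_s$ by (3.2). Every other term is at most $k_s\le4\lambda_s$. Thus the first sum is at most $4V$.

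For a nonzero term of the second sum, $m_{s+1}=\lceil y_{s+1}^{(t)}\rceil>d-b_s$ for some cheap $t>s$. Since $d-b_s$ is an integer, $n_{s+1}(\lambda_t)\ge y_{s+1}^{(t)}>d-b_s$. So $s$ is a root step for $t$, and the term is at most $(y_{s+1}^{(t)})^2/y_s^{(t)}$. By (3.8), the second sum is also at most $4V$. ∎
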